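# An Approximation Scheme for Excess Probabilities in Log-Concave Recourse Models of Low Rank with Few Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage stochastic programs with mixed-integer recourse and random right-hand side, where risk is the probability that costs exceed a threshold. We make three assumptions: there are at most $k$ integer variables, the right-hand side is log-concave, and either the rank of the technology matrix or the dimension of the distribution is at most $r$. For rational data, a bounded polyhedral first stage, and sampling access to the distribution, a randomized algorithm then minimizes the excess probability up to an additive error $\varepsilon$, in time $F(k,r,\varepsilon)$ times a fixed polynomial in the input length. The numbers of continuous variables and constraints and the sizes of all coefficients are unrestricted. If the rank is bounded, the number of random parameters is unrestricted too. The algorithm finds a set of first-stage decisions, of cardinality depending only on $k,r,\varepsilon$, that approximately dominates every feasible decision scenario by scenario. For costs in a known interval, this set approximates the whole mean-risk efficient frontier, including nonsupported points. If any one of the three assumptions is dropped, approximation within some constant becomes NP-hard.

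**Key Words.** Stochastic integer programming, mean-risk models, log-concave measures, approximation schemes.

**AMS subject classifications.** 90C15, 90C11, 90C60, 52C07.

## 1 Introduction

Schultz and Tiedemann [27] proposed the excess probability as a risk measure for stochastic programs with mixed-integer recourse. Their aim was a risk-averse model with a sound structure that can also be solved. They proved stability under discretization of the probability distribution, solved discretized models by decomposition, and traced the supported part of the efficient frontier. They gave no polynomial bound on the effort, and they pointed to the nonsupported part of the frontier as an open area.

Two classical theorems suggest what one might hope for. Without integer variables, Prékopa's theorem [24] turns the minimization of an excess probability into a convex problem if the right-hand side is log-concave. Without randomness, Lenstra's theorem [18] solves mixed-integer programs with a fixed number of integer variables in polynomial time, however many continuous variables they have. We ask whether the two can be combined.

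The answer involves one more parameter. A single binary recourse variable already makes approximation NP-hard. The problem becomes tractable if, in addition, the first stage acts on the second through a bounded number of linear forms, or the randomness is driven by a bounded number of factors. Either condition suffices. In both cases the number of scenarios needed is independent of the data and the size of the model, although the sampled objective does not converge uniformly over such models. The errors are additive, only the right-hand side is random, and the dependence on the parameters is far too large for practical use.

Section 2 states the main theorems and relates them to earlier work. Section 3 shows that integer recourse decisions can be chosen to behave, piece by piece, like log-concave random vectors. Section 4 contains the algorithm, its consequences for the efficient frontier, and the hardness results.

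## 2 Dominating Sets in Two-Stage Stochastic Integer Programs

As in [27], the second stage is described by

$$\Phi(t):=\min\{q^Ty+q'^Ty' : Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\}.$$

We assume throughout that $W,W'$ are rational, that $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$, and that $\{u: W^Tu\le q,\ W'^Tu\le q'\}\ne\emptyset$. The minimum is then attained for every $t$. The first-stage set is $X=X_0\cap(\mathbb Z^p\times\mathbb R^{m-p})\neq\emptyset$ with $X_0$ convex. The right-hand side $h$ has distribution $\mu$, and the total costs are

$$f(x,h):=c^Tx+\Phi(h-Tx).$$

With a threshold $\varphi_o$ and a weight $\rho\ge0$, the mean-risk model is

$$\min\{Q_{\mathbb E}(x)+\rho Q_{\mathbb P}(x):x\in X\},\qquad Q_{\mathbb E}(x):=\mathbb E f(x,h),\quad Q_{\mathbb P}(x):=\mathbb P(f(x,h)>\varphi_o). \tag{1}$$

A measure is *log-concave* if $\mu((1-t)S+tS')\ge\mu(S)^{1-t}\mu(S')^t$ for all Borel sets $S,S'$ and $0<t<1$. Examples are normal distributions, products of exponential distributions, and uniform distributions on convex bodies. Let $\dim\mu$ be the dimension of the affine hull of the support. Our assumptions are:

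- **(A1)** $p+\bar m\le k$.
- **(A2)** $\mu$ is log-concave.
- **(A3)** $\operatorname{rank}T\le r$ or $\dim\mu\le r$.

Fix $\varphi_-<\varphi_+$, and let $[t]$ be the point of $[\varphi_-,\varphi_+]$ nearest to $t$. We say that $x'$ *$\varepsilon$-dominates* $x$ if

$$\mathbb P\big(f(x,h)\le\varphi_o<f(x',h)\big)\le\varepsilon\quad\text{and}\quad \mathbb E\big([f(x',h)]-[f(x,h)]\big)^+\le\varepsilon(\varphi_+-\varphi_-). \tag{2}$$

A subset of $X$ is *$\varepsilon$-dominating* if each $x\in X$ is $\varepsilon$-dominated by one of its members. Since (2) compares costs in the same scenario, it is stronger than the corresponding comparison of distribution functions, on which stochastic dominance is based [22].

**Theorem 2.1** *Assume (A1)–(A3) and let $0<\varepsilon\le\frac12$. There is an $\varepsilon$-dominating set with at most $\exp(\exp(\varepsilon^{-C}))$ elements, where $C$ depends only on $k$ and $r$. If $\dim\mu\le r$, then $\exp(\varepsilon^{-C})$ elements suffice.*

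For the algorithm we use the following *input model*. The set $X_0$ is a polytope given by inequalities, and all data are rational. We have $h=h_0+H\xi$, where $H$ has full column rank and $\xi$ has a density. The input contains an integer $\beta$, in binary, that bounds this density and $\mathbb E\|\xi\|$. An oracle supplies independent copies of $\xi$, truncated to a requested number of binary digits. The encoding length of the input is denoted by $\langle I\rangle$.

**Theorem 2.2** *Assume (A1)–(A3) and the above input model. There is a randomized algorithm that, with probability at least $9/10$, returns a set as in Theorem 2.1. It draws at most $\exp(\varepsilon^{-C})$ scenarios, and at most $\varepsilon^{-C}$ if $\dim\mu\le r$, where $C=C(k,r)$. Its running time is $F(k,r,\varepsilon)\langle I\rangle^{O(1)}$, with a computable function $F$ and an absolute exponent.*

The closest algorithmic results known to us concern explicitly listed scenarios. The fixed-parameter algorithms of Cslovjecsek et al. [9], Eisenbrand and Rothvoss [12], and Ligthart [19] are exact, but their parameters include block dimensions and the largest entry of the recourse matrix. Lodi et al. [20] give a convergent method for chance constraints with integer recourse. For continuous distributions, the convex approximations of Romeijnders et al. [25] have errors governed by the data and the variation of the densities, and these errors cannot be prescribed. Buchheim [5] shows that exact solution is #P-hard even with one random parameter and no integer variables.

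Known sample size bounds grow with the number of first-stage solutions [16], with the number of possible integer recourse vectors [17], or with dimensions and Lipschitz constants [8]. Each scenario brings its own integer variables, so these bounds do not combine with Lenstra's theorem to give polynomial time. Small approximate Pareto sets exist for any fixed number of objectives [23], but (2) has one objective for each scenario.

It is convenient to pass to a geometric setting. For a convex set $K\subseteq\mathbb R^n\times\mathbb R^d\times\mathbb R^l$ and a log-concave probability measure $\mu$ on $\mathbb R^d$, put

$$A(x):=\{h:(x,h,y)\in K\text{ for some }y\in\mathbb Z^l\},\qquad \Delta(x,x'):=\mu\big(A(x)\setminus A(x')\big). \tag{3}$$

The function $\Delta$ is not symmetric, but it satisfies the triangle inequality.

**Lemma 2.3** *Under (A1) and (A2), there are an instance of (3) with $n\le\operatorname{rank}T+k+1$, $d=\dim\mu+1$, $1\le l\le k+1$, and a linear map $\chi:\mathbb R^m\to\mathbb R^n$, with the following properties. The set $A(\cdot)$ is empty outside $\chi(X)$. If $x,x'\in X$ and $\Delta(\chi(x),\chi(x'))\le\varepsilon/2$, then $x'$ $\varepsilon$-dominates $x$.*

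**Proof:** Let $T_0$ be a row basis of $T$, let $x_I$ consist of the first $p$ components of $x$, and put $\chi(x):=(T_0x,c^Tx,x_I)$. Write $h=h_0+H\xi$ with $\xi\in\mathbb R^{\dim\mu}$. The new random vector is $(\xi,\xi_0)$, where $\xi_0$ is independent and uniform on $[0,2]$.

Let $K$ consist of all $(\chi(x),(\xi,\xi_0),(y,x_I,y_0))$ with $x\in X_0$ and $y\ge0$ for which there are $y'\ge0$ and $\varphi$ such that

$$Tx+Wy+W'y'=h_0+H\xi,\qquad c^Tx+q^Ty+q'^Ty'\le\varphi,$$
$$(\xi_0,\varphi,y_0)\in\operatorname{conv}\{(0,\varphi_-,0),(1,\varphi_+,0),(1,\varphi_o,1),(2,\varphi_o,1)\}.$$

Integrality of $(y,x_I,y_0)$ forces $x\in X$. It also makes $\varphi$ uniform on $[\varphi_-,\varphi_+]$ given $\xi_0<1$, and equal to $\varphi_o$ if $\xi_0>1$. Since $f(x,h)$ depends on $x$ only through $\chi(x)$, the number $2\Delta(\chi(x),\chi(x'))$ is the sum of the two left-hand sides in (2), the second divided by $\varphi_+-\varphi_-$. $\square$

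The next example shows why covering arguments and plain sample average approximation do not give the theorems.

**Example 2.4** Let $\mu$ be uniform on $[0,1]$ and $x_j:=(j,j^2)$ for $j=1,\dots,J$. Let $K$ be the convex hull of the sets $\{(x_j,h,y):0\le h\le1,\ y\le2^jh\le y+\frac12\}$. Up to a null set, $A(x_j)$ consists of the numbers whose $(j+1)$st binary digit is zero. These are independent events of probability $\frac12$, so they admit no fine net of size independent of $J$. For a sample of size $N$ and $J\gg2^N$, it is likely that some $x_j$ succeeds in all scenarios. This $x_j$ is optimal for the sample, yet it fails with probability $\frac12$.

At the midpoint of $x_1$ and $x_J$, however, the feasible $y$ form an interval of length at least $(2^J-2)\min\{h,1-h\}$. The midpoint therefore fails with probability at most $2/(2^J-2)$.

Our algorithm exploits a general form of this effect. Either the recourse actions of two decisions differ by one of a few translations, or the midpoint of the two decisions leaves room for rounding.

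## 3 Structure of Integer Recourse under Log-Concavity

From now on, $C$ denotes a large computable integer that may change from line to line and, unless stated otherwise, depends only on $l$. Since $\varepsilon\le\frac12$, constant factors can be absorbed into powers of $\varepsilon$. We write $\mathbb B$ for the Euclidean unit ball and $\sigma(S,\theta):=\sup\{\theta^Tv:v\in S\}$. Besides the theorems of Brunn–Minkowski, John, and Minkowski [14], we use the following known facts.

**Proposition 3.1**

*(i) [3, 24] Log-concavity is preserved by affine images, products, and restriction to convex sets. A log-concave probability measure has a log-concave density on the affine hull of its support.*

*(ii) [4] An isotropic (mean zero, identity covariance) log-concave density on $\mathbb R^j$ is at most $C_j\exp(-\|u\|/C_j)$. Under a log-concave probability measure, the fourth central moment of an affine function is at most an absolute constant times its squared variance. On a convex body in $\mathbb R^j$, the maximum of the square of an affine function is at most $C_j$ times its average.*

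*(iii) [14] If a convex set lies in a ball of radius $R$ in $\mathbb R^j$, then, by Steiner's formula, the points within distance $\kappa$ of its boundary have volume at most $12j\kappa(R+\kappa)^{j-1}$.*

*(iv) [2] If all nonzero vectors in the dual of a lattice in $\mathbb R^j$ have length at least $\tau$, then its covering radius is at most $j/\tau$. There is a flatness constant $\omega=\omega(l)$ such that a convex body in $\mathbb R^j$, $j\le l$, contains an integer point if its width exceeds $\omega$ with respect to every nonzero integral linear form.*

*(v) [1, 15] If finitely many convex sets have no common point in $\mathbb Z^i\times\mathbb R^j$, then at most $(j+1)2^i$ of them already have none.*

The first two lemmas do not depend on the dimension of the space carrying the measure. This is what later allows for arbitrarily many random parameters.

**Lemma 3.2** *Let $\pi$ be a log-concave probability measure. Let $\psi\ge0$ be bounded and concave on a convex set of full measure, with mean $\bar\psi$. Then $\pi\{\psi<t\bar\psi\}\le t$ for $t>0$, and $\int\psi^jd\pi\le C_j\bar\psi^j$ for $j\in\mathbb N$.*

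**Proof:** We may assume $\bar\psi>0$. The function $G(u):=\pi\{\psi\ge u\}$ is log-concave with $G(0)=1$, so $G(iu)\le G(u)^i$ for $i\in\mathbb N$. Hence $\bar\psi\le u\sum_{i\ge0}G(iu)\le u/(1-G(u))$, which is the first claim. Markov's inequality gives $G(2\bar\psi)\le\frac12$. Thus $G(2i\bar\psi)\le2^{-i}$, and the second claim follows. $\square$

**Lemma 3.3** *Let $\pi$ be a log-concave probability measure. On a convex set of full measure, let $z\mapsto S_z\subseteq\mathbb R^l$ have a convex graph and nonempty, compact, uniformly bounded values with $S_z=-S_z$. Define a compact convex set $E$ by $\sigma(E,\theta)=\int\sigma(S_z,\theta)\,\pi(dz)$. Then $\pi\{z:tE\not\subseteq S_z\}\le Ct$ for all $t>0$.*

**Proof:** Almost every $S_z$ lies in the span of $E$. The case $E=\{0\}$ is trivial. Otherwise we pass to the span and assume, by John's theorem, that $\mathbb B\subseteq E\subseteq l\mathbb B$. The radius of $S_z$ is at most $\sum_i\sigma(S_z,e_i)$, so $S_z\subseteq4l^2\mathbb B$ with probability at least $\frac34$. For a unit vector $\theta$, Lemma 3.2 gives $\sigma(S_z,\theta)\ge\frac12$ with probability at least $\frac12$.

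Cover $4l^2\mathbb B$ by $C'=C'(l)$ closed balls of diameter $\frac14$. Call such a ball $U$ *frequent* if $S_z$ meets it with probability at least $1/(4C')$. By the above, for each unit vector $\theta$ there is a frequent ball on which $\theta^Tv\ge\frac14$.

For frequent $U$, the function $t\mapsto\pi\{S_z\cap tU\ne\emptyset\}$ is log-concave and equals $1$ at $t=0$. For $t\le1$ it is therefore at least $(4C')^{-t}\ge1-t\ln(4C')$. So, outside a set of measure $tC'\ln(4C')$, the set $S_z$ meets $tU$ for all frequent $U$. Then $\sigma(S_z,\theta)\ge t/4$ for all unit vectors $\theta$, and $S_z\supseteq tE/(4l)$. $\square$

Now let $D\subseteq\mathbb R^d\times\mathbb R^l$ be closed and convex, with uniformly bounded sections $D_h$. Let $\lambda$ be the product of $\mu$ with Lebesgue measure on $\mathbb R^l$, and $\hat\lambda$ its product with counting measure on $\mathbb Z^l$. For $l=0$ both equal $\mu$. Put

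$$V:=\lambda(D),\qquad n_D(h):=|D_h\cap\mathbb Z^l|.$$

If $V>0$, then $\pi_D:=\lambda|_D/V$ is a log-concave probability measure. We call $D$ *$\tau$-wide* if $V>0$ and, for every $\theta\in\mathbb Z^l\setminus\{0\}$, the standard deviation of $\theta^Ty$ under $\pi_D$ is at least $\tau$. The next lemma is a variant of the classical comparison of volumes with lattice point counts [10].

**Lemma 3.4** *If $D$ is $\tau$-wide with $\tau\ge1$, then $|\hat\lambda(S)-\lambda(S)|\le CV/\tau$ for every convex $S\subseteq D$.*

**Proof:** The function $G_S(y):=\mu\{h:(h,y)\in S\}/V$ is log-concave and is bounded by the probability density $G_D$. We must compare its sum over $\mathbb Z^l$ with its integral.

Change coordinates affinely so that $G_D$ becomes isotropic, and transform $G_S$ in the same way. Then $\mathbb Z^l$ becomes a translate of a lattice $\Lambda$, and the sum acquires the factor $\det\Lambda$. The nonzero dual vectors of $\Lambda$ have length at least $\tau$, so its Voronoi cells have radius at most $l/\tau$.

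By Proposition 3.1(ii), the convex set $\{G_S>t\}$ is empty for $t\ge C$ and otherwise lies in a ball of radius $C\ln(C/t)$. Its volume differs from $\det\Lambda$ times its number of lattice points by at most the volume of the $l/\tau$-neighborhood of its boundary. By Proposition 3.1(iii), this is at most $C(1+\ln(C/t))^{l-1}/\tau$. Integration over $t$ proves the claim. $\square$

**Lemma 3.5** *There is $C$ such that, for $0<\varepsilon\le\frac12$ and every $\varepsilon^{-C}$-wide set $D$,*

$$\mu\{h:1\le n_D(h)<\varepsilon^CV\}\le\varepsilon.$$

**Proof:** We use induction on $l$. For $l=0$ we have $V\le1$, and the set is empty. Let $l\ge1$. The induction hypothesis, applied with $\varepsilon^2$, provides an exponent $C'$ for which the claim holds in dimension $l-1$ with right-hand side $\varepsilon/2$. Put $\eta:=\varepsilon^{C'+1}/8$.

The function $\Gamma(v):=\lambda(D\cap(D+(0,v)))$ is even and log-concave. It satisfies

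$$\Gamma(0)=V,\qquad \int\Gamma(v)\,dv=\int\operatorname{vol}(D_h)^2\,\mu(dh)\ge V^2 .$$

Let $U:=\{\Gamma\ge V/e\}$. Since $\{\Gamma\ge Ve^{-t}\}\subseteq tU$ for $t\ge1$, we have $\int\Gamma\le CV\operatorname{vol}U$, and thus $\operatorname{vol}U\ge V/C$. If $\operatorname{vol}(\eta U)\le2^l$, then $V$ is bounded by a fixed power of $1/\varepsilon$, and the claim is trivial. Otherwise, by Minkowski's theorem, $\eta U$ contains a primitive integer vector. After a unimodular transformation this vector is $e_l$.

Let $\bar D$ be the projection of $D$ along $e_l$, with mass $\bar V$. Let $\psi$ be the length of the chord of $D$ above a point of $\bar D$. It is concave, with mean $V/\bar V$ under $\pi_{\bar D}$, and it is almost surely positive by Lemma 3.2. So $\Gamma(te_l)=\bar V\int(\psi-t)^+d\pi_{\bar D}$ has right derivative $-\bar V$ at zero. Log-concavity gives $\Gamma(te_l)\le V\exp(-t\bar V/V)$ for $t\geq 0$. Taking $t=1/\eta$, we obtain

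$$\eta V/\bar V\ge1. \tag{4}$$

Suppose $D$ is $\tau$-wide. The projection of $\pi_D$ has density $\psi\bar V/V$ with respect to $\pi_{\bar D}$. By the Cauchy–Schwarz inequality, Lemma 3.2, and Proposition 3.1(ii), variances of linear forms under this projection are at most a constant times those under $\pi_{\bar D}$. Hence $\bar D$ is $\tau/C$-wide. We take $\tau$ to be a sufficiently large power of $1/\varepsilon$.

Call a point of $\bar D$ *short* if $\psi<\eta V/\bar V$. The other points form a convex set. By Lemmas 3.2 and 3.4, the short points have $\hat\lambda$-measure at most $2\eta\bar V$. So, outside a set of $\mu$-measure $\varepsilon/2$, at most $4\eta\bar V/\varepsilon=\varepsilon^{C'}\bar V/2$ integer points of $\bar D_h$ are short. Outside another such set, $n_D(h)\ge1$ implies $n_{\bar D}(h)\ge\varepsilon^{C'}\bar V$. By (4), the chord above an integer point that is not short contains at least $\eta V/(2\bar V)$ integer points. Thus $n_D(h)\ge1$ implies $n_D(h)\ge\varepsilon^{C'}\eta V/4$, outside a set of measure $\varepsilon$. $\square$

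Call a measure $\nu$ *$(\alpha,\delta)$-smooth* if there is a log-concave probability measure $\pi$ with

$$\nu(S\setminus S')\le\pi(S\setminus S')/\alpha+\delta\qquad\text{for all convex Borel sets }S'\subseteq S. \tag{5}$$

We abbreviate $(\alpha,\alpha)$-smooth to *$\alpha$-smooth*. Smoothness passes to smaller measures.

**Proposition 3.6** *Let $\gamma\in\mathbb N$, and let $\varepsilon\le\frac12$ be a power of two. There are powers of two $\alpha_i\ge\varepsilon^{C}$, where $C=C(l,\gamma)$, and measures $\nu_i$ on $D\cap(\mathbb R^d\times\mathbb Z^l)$, such that*

*(i) $\sum_i\alpha_i\le\varepsilon$, and $\nu_i$ is $(\alpha_i,\alpha_i^\gamma)$-smooth;*

*(ii) the $h$-marginals of the $\nu_i$ are the restrictions of $\mu$ to disjoint sets that cover $\{n_D\ge1\}$ up to measure $\varepsilon$.*

**Proof:** We use induction on $l$. For $l=0$, take $\nu_1=\mu|_D$ and $\alpha_1=\varepsilon$. For $l\ge1$, put $\alpha:=\varepsilon^C$ with $C$ from Lemma 3.5, and $\tau:=2C\alpha^{-\gamma-1}$ with $C$ from Lemma 3.4.

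Suppose $D$ is $\tau$-wide. Restrict $\mu$ to $\{n_D\ge\max(1,\alpha V)\}$ and, given $h$, choose $y$ uniformly in $D_h\cap\mathbb Z^l$. The resulting measure $\nu_1$ satisfies (ii) by Lemma 3.5. Moreover, $\nu_1\le\hat\lambda|_D/(\alpha V)$. Lemma 3.4 therefore gives (5) with $\pi=\pi_D$ and $\delta=\alpha^\gamma$, and we take $\alpha_1=\alpha$.

Suppose $V>0$ but $D$ is not $\tau$-wide. Then, for some primitive $\theta$, the form $\theta^Ty$ has standard deviation below $\tau$. Let $R(h)$ be the largest deviation of $\theta^Ty$ from its $\pi_D$-mean on $D_h$. Proposition 3.1(ii) gives

$$\int R(h)^2\operatorname{vol}(D_h)\,\mu(dh)\le C\tau^2V .$$

The function $\operatorname{vol}(D_h)^{1/l}$ is concave on $\{D_h\ne\emptyset\}$. Apply both parts of Lemma 3.2 to $\mu$ conditioned on this set. They show that $\operatorname{vol}(D_h)\ge\varepsilon^lV/C$ there, up to measure $\varepsilon/4$. By Markov's inequality, $R(h)\le\varepsilon^{-C(l,\gamma)}$ outside a further set of measure $\varepsilon/4$. So, outside measure $\varepsilon/2$, all integer points of $D_h$ lie in $t\le\varepsilon^{-C(l,\gamma)}$ fixed lattice hyperplanes. We may take $t$ to be a power of two.

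If $V=0$, the convex set of all $y$ with $\mu\{h:(h,y)\in D\}>0$ is a null set. Its integer points lie in one lattice hyperplane, and the same conclusion holds with $t=1$.

In both cases, apply the induction hypothesis with accuracy $\varepsilon/(2t)$ to each of the $t$ slices of $D$. Restricting the measures obtained so that their $h$-marginals become disjoint completes the proof. $\square$

**Lemma 3.7** *Let $\nu$ be an $\alpha$-smooth measure on $\mathbb R^j$ of mass at most one, where $\alpha\le\frac12$. Perform $N$ independent trials, each producing a point according to $\nu$, or no point with the remaining probability. With probability at least $1-\alpha^{-C}\exp(-N\alpha^C)$, where $C=C(j)$, the complement of the convex hull of the points has $\nu$-measure at most $4\alpha$.*

**Proof:** Work in the affine hull of the support of $\pi$, in isotropic coordinates. The ball $Q$ of radius $\sqrt{2j}/\alpha$ has $\pi(Q)\ge1-\alpha^2/2$, so $\nu(\mathbb R^j\setminus Q)\le3\alpha/2$.

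Let $\kappa$ be a sufficiently high power of $\alpha$, and partition $Q$ into $t\le\alpha^{-C}$ Borel pieces of diameter at most $\kappa$. The pieces of $\nu$-measure below $\alpha/t$ carry at most $\alpha$ in total. With the stated probability, all other pieces are hit. They then lie in $S+\kappa\mathbb B$, where $S$ is the convex hull of the points in $Q$. By Proposition 3.1(ii) and (iii), the set $(S+\kappa\mathbb B)\setminus S$ has $\pi$-measure at most $\alpha^2/2$, and hence $\nu$-measure at most $3\alpha/2$. $\square$

## 4 Algorithm and Complexity

We work in the setting (3) with $l\ge1$. Until the proofs of the two theorems, $K$ is closed, $\|x\|_\infty,\|y\|_\infty\le b$ holds on $K$, and $\varepsilon\le\frac12$ is a power of two.

The algorithm follows Lenstra's alternative between rounding in a wide set and branching on a flat direction [18]. Here the branching is relative to the recourse actions of a reference decision. To make convex combinations integral we guess residues, a device also found in [9, 12] and, as a parity argument, in [21].

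A *cell* $a$ consists of

- a matrix $\Theta_a$ formed by the first $j\le l$ rows of a unimodular matrix, with kernel $L_a$;
- a Borel function $g_a:\mathbb R^d\to\mathbb Z^j$;
- a *budget* $\alpha_a$, which is a power of two.

For $w\in\mathbb R^j$, put

$$Y_a(x,w,h):=\{y:(x,h,y)\in K,\ \Theta_ay=g_a(h)+w\}.$$

Given cells, scenarios $h_1,\dots,h_N$, disjoint index sets $I_a$, an integer vector $u$, and a modulus $M$, let $\mathcal P(M)$ be the set of all $(x,w,v)$, with $w=(w_a)_a$ integral and $v=(v_a)_a$, such that

$$w\equiv u\pmod M,\qquad v_a\in Y_a(x,w_a,h_i)-Y_a(x,w_a,h_i)\quad\text{for all }a\text{ and }i\in I_a. \tag{6}$$

We also require $v_a\in L_a$, $\|x\|_\infty\le b$, and $\|v\|_\infty\le2b$, and we bound the component of $w$ belonging to a row $\theta^T$ by $2b\|\theta\|_1+1$ in absolute value. Then $\mathcal P(M)$ is compact. Its only integer variables are the components of $w$, so their number does not grow with $N$.

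A constant $C_1=C_1(l)$ will be fixed in the proof of Proposition 4.4. Put $\gamma:=(C_1+2)^l+1$, and let $C_2$ be the corresponding exponent in Proposition 3.6. The word "guess" means that all possibilities are run as separate branches, on the same sequence of scenarios. A branch that meets an empty set $\mathcal P(\cdot)$ is abandoned.

**Algorithm 4.1**

**Step 1 (Initialization):** Guess budgets $\alpha_a\ge\varepsilon^{C_2}$ with sum at most $\varepsilon$. Create a cell with $j=0$ for each.

**Step 2 (Reference decision):** If there are no cells, output any $x$. Otherwise put $M:=l/\min_a\alpha_a$ and guess $u$ modulo $2M$. Draw $N$ new scenarios, guess the sets $I_a$, and compute the lexicographically largest point $(x^0,w^0,v^0)$ of $\mathcal P(2M)$.

**Step 3 (Spanning):** Draw $N$ new scenarios and guess new sets $I_a$. For each cell $a$ and $i=1,\dots,\dim L_a$, choose by a fixed rule a nonzero linear form $\ell_i$ on $L_a$ that vanishes on $v^{a,1},\dots,v^{a,i-1}$. Maximize $\ell_i(v_a)$ over $\mathcal P(M)$, breaking ties lexicographically. Denote the components $x,w,v_a$ of the solution by $x^{a,i},w^{a,i},v^{a,i}$. If the maximum is zero, replace $v^{a,i}$ by $0$. Each form is chosen outside the span of the earlier forms for this cell whose maxima were zero. Put

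$$\Pi_a:=\frac{\alpha_a}{l}\sum_i[0,v^{a,i}].$$

Call $a$ *flat* if $\Pi_a$ has width at most $\omega$ with respect to some primitive integral form on the lattice $L_a\cap\mathbb Z^l$. A cell with $L_a=\{0\}$ is not flat.

**Step 4 (Termination):** If no cell is flat, output

$$\hat x:=x^0+\sum_{a,i}\frac{\alpha_a}{l}\,(x^{a,i}-x^0).$$

**Step 5 (Branching):** Select a flat cell $a$ and such a form. Extend the form to $\theta\in\mathbb Z^l$ by means of the remaining rows of the unimodular matrix. Append the row $\theta^T$ to $\Theta_a$, and append to $g_a$ the component

$$\big\lfloor\min\{\theta^Ty:y\in Y_a(x^0,w_a^0,h)\}\big\rfloor, \tag{7}$$

with the value $0$ if the set is empty. Guess a number between $0$ and $\alpha_a^{-C_1}$. Replace $a$ by that many copies of the extended cell, each with budget $\alpha_a^{C_1+2}$. Go to Step 2.

The forms in Step 3 exist by a dimension count. The budgets of the possible successors of $a$ add up to at most $\alpha_a/2$, and there are at most $l$ generations of successors. So all budgets occurring in a branch sum to at most $2\varepsilon$. Those descending from an initial budget $\alpha$ are at least $\alpha^{\gamma-1}$. With $J:=\varepsilon^{-\gamma C_2}$, every budget is at least $1/J$. A branch therefore creates at most $J$ cells and draws at most $4J$ samples of size $N$. The number of branches is at most

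$$N':=\exp(\varepsilon^{-C}N). \tag{8}$$

To analyze the algorithm, fix a decision $x^*$ and let $D:=\{(h,y):(x^*,h,y)\in K\}$. We describe the right guesses by data that the algorithm never sees. For each current cell, these are a measure $\nu_a$ on $D\cap(\mathbb R^d\times\mathbb Z^l)$ and an integer vector $w_a^*$ such that

- **(I1)** the sum of the $h$-marginals of the $\nu_a$ is at most $\mu$;
- **(I2)** $\nu_a$ is $\alpha_a$-smooth and has mass greater than $8\alpha_a$;
- **(I3)** $\Theta_ay=g_a(h)+w_a^*$ holds $\nu_a$-almost everywhere.

By (I1), we can independently give each new scenario $h_i$ a *mark* $(a,y_i)$, or no mark, so that the probability of the event "the cell is $a$ and $z_i:=(h_i,y_i)\in S$" equals $\nu_a(S)$. For $z=(h,y)$, put

$$\tilde Y_a(x,w,z):=\{y':(x,h,y')\in K,\ \Theta_ay'=\Theta_ay-w_a^*+w\}.$$

This multifunction has a closed convex graph. By (I3), it agrees with $Y_a(x,w,h)$ for $\nu_a$-almost all $z$.

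The next lemma is the only place where (A3) enters. The second half of its proof is the argument of scenario optimization [6], in its mixed-integer form [7, 11].

**Lemma 4.2** *Let $N=\varepsilon^{-C}$ with $C=C(l,d)$, or $N=\lceil\exp(\varepsilon^{-C})\rceil$ with $C=C(l,n)$. Consider Step 2 or Step 3. Let closed convex sets $Z_a$ be fixed before the scenarios are drawn, and let $I_a$ consist of the indices marked with $a$ for which $z_i\in Z_a$. Suppose the system is almost surely feasible. Then, with probability at least $1-1/(8J)$, the following holds for every $a$. Outside a set of $\nu_a$-measure at most $4\alpha_a$, every $z\in Z_a$ satisfies*

$$v_a\in\tilde Y_a(x,w_a,z)-\tilde Y_a(x,w_a,z) \tag{9}$$

*for all points $(x,w,v)$ computed in this step.*

**Proof:** The set of $z$ satisfying (9) for all computed points is convex and contains $z_i$ for $i\in I_a$. For the first choice of $N$, the claim thus follows from Lemma 3.7, applied to $\nu_a|_{Z_a}$ on $\mathbb R^{d+l}$.

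For the second choice, note that there are at most $lJ$ integer and $n+lJ$ continuous coordinates, and that each scenario imposes a convex constraint. The points strictly preferred to a given optimum, with lexicographic tie-breaking, also form a convex set. By Proposition 3.1(v), each optimum is determined by at most $(n+lJ+1)2^{lJ}$ scenarios. Hence the whole step gives the same output on a suitable subset of $t:=lJ(n+lJ+1)2^{lJ}$ scenarios.

For a fixed set of $t$ indices, the output on these scenarios is independent of the others. Suppose it violates the claim. Then each other scenario excludes one of its points with probability greater than $1/J$. So the probability of failure is at most $N^t(1-1/J)^{N-t}$, which is below $1/(8J)$ for large $C$. $\square$

In Step 2 we guess $u\equiv w^*\pmod{2M}$, and we let $I_a$ consist of all indices marked with $a$. Then $(x^*,w^*,0)\in\mathcal P(2M)$. If the conclusion of Lemma 4.2 holds, the closed convex set

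$$D_a:=\{z\in D:\tilde Y_a(x^0,w_a^0,z)\ne\emptyset\}$$

satisfies

$$\nu_a(D\setminus D_a)\le4\alpha_a,\qquad\nu_a(D_a)>4\alpha_a. \tag{10}$$

Put $\bar x:=(x^*+x^0)/2$ and $\bar w:=(w^*+w^0)/2$. Then $\bar w$ is integral and $\bar w\equiv u\pmod M$. We now prove the midpoint effect seen in Example 2.4.

**Lemma 4.3** *Assume (10) and write $\alpha=\alpha_a$. There are a closed convex set $Z_a\subseteq D_a$ with $\nu_a(D_a\setminus Z_a)\le2\alpha$ and a compact convex set $E_a=-E_a\subseteq L_a$ containing $0$ such that*

*(i) $E_a\subseteq\tilde Y_a(\bar x,\bar w_a,z)-\tilde Y_a(\bar x,\bar w_a,z)$ for all $z\in Z_a$;*

*(ii) for every $\theta\in\mathbb R^l$, some interval of length at most $C\alpha^{-4}\sigma(E_a,\theta)$ contains*

$$\zeta(z):=\theta^Ty-\min\{\theta^Ty':y'\in\tilde Y_a(x^0,w_a^0,z)\}$$

*for all $z=(h,y)\in D_a$ outside a set of $\nu_a$-measure at most $4\alpha$.*

**Proof:** Let $\pi$ be as in (5). By (10), $\pi(D_a)>0$. We condition $\pi$ on $D_a$, which preserves (5) for subsets of $D_a$.

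For $z\in D_a$, let $S_z$ be the difference set in (i). It is nonempty by convexity of $K$. Let $E$ be the mean set from Lemma 3.3, and put

$$E_a:=\alpha^2E/C,\qquad Z_a:=\{z\in D_a:E_a\subseteq S_z\}.$$

The set $Z_a$ is closed and convex, and $\pi(D_a\setminus Z_a)\le\alpha^2$. Hence $\nu_a(D_a\setminus Z_a)\le2\alpha$, and (i) holds.

Since $\nu_a(D_a)>4\alpha$, there are quantiles $t_-\le t_+$ of $\zeta$ with

$$\nu_a\{\zeta>t_+\}\le2\alpha\le\nu_a\{\zeta\ge t_+\},\qquad\nu_a\{\zeta<t_-\}\le2\alpha\le\nu_a\{\zeta\le t_-\}.$$

Let $S_+$ be the set of $z\in D_a$ for which some $y'\in\tilde Y_a(x^0,w_a^0,z)$ satisfies $\theta^T(y-y')\ge t_+$. Define $S_-$ in the same way with $\theta^T(y-y')\le t_-$. Both sets are convex and have $\nu_a$-measure at least $2\alpha$. By (5), both have $\pi$-measure at least $\alpha^2$. By log-concavity, so does $(S_++S_-)/2$.

Take $z_\pm=(h_\pm,y_\pm)\in S_\pm$ with witnesses $y'_\pm$, and put $z:=(z_++z_-)/2$. Pair $x^*$ in one scenario with $x^0$ in the other. This can be done in two ways, and it gives

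$$\tfrac12(y_++y'_-),\ \tfrac12(y_-+y'_+)\ \in\ \tilde Y_a(\bar x,\bar w_a,z).$$

Taking the difference shows $\sigma(S_z,\theta)\ge(t_+-t_-)/2$. Therefore $\sigma(E,\theta)\ge\alpha^2(t_+-t_-)/2$, and $[t_-,t_+]$ is the interval required in (ii). $\square$

**Proposition 4.4** *Let $N$ be as in Lemma 4.2. For every $x^*$, with probability at least $\frac12$, some branch of Algorithm 4.1 outputs a point $\hat x$ with $\Delta(x^*,\hat x)\le21\varepsilon$.*

**Proof:** We start with the measures and budgets from Proposition 3.6, omitting those measures whose mass is at most eight times their budget. All later measures will be restrictions of these. By the choice of $\gamma$, they are smooth as required in (I2).

The guesses in Step 2 were described above. In Step 3 we use the sets $Z_a$ from Lemma 4.3 and choose $I_a$ as in Lemma 4.2. Then

$$(\bar x,\bar w,v)\in\mathcal P(M)\qquad\text{whenever }v_a\in E_a\text{ for all }a. \tag{11}$$

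Lemma 4.2 is applied at most $4J$ times, each time conditionally on the past. With probability at least $\frac12$ its conclusion holds every time, which we now assume.

*Branching.* Let $a$ be flat with direction $\theta$, and write $\alpha=\alpha_a$. The projection of $\mathcal P(M)$ onto $v_a$ is symmetric. Every $v$ in it therefore satisfies $|\ell_i(v)|\le\ell_i(v^{a,i})$ for all $i$. In particular, $v$ lies in the common kernel of the forms with maximum zero. These forms are linearly independent, and so are the nonzero vectors $v^{a,i}$. By counting dimensions, these vectors form a basis of that kernel.

Write $v=\sum_it_iv^{a,i}$ in this basis. Applying $\ell_i$ gives $|t_i|\le1+\sum_{i'>i}|t_{i'}|$, so $|t_i|\le2^l$. By (11) and flatness,

$$\sigma(E_a,\theta)\le2^l\sum_i|\theta^Tv^{a,i}|\le2^ll\omega/\alpha .$$

The difference between $\theta^Ty$ and (7) is, $\nu_a$-almost everywhere on $D_a$, an integer in $[\zeta(z),\zeta(z)+1)$. By (10) and Lemma 4.3(ii), it takes at most $C\alpha^{-5}+2\le\alpha^{-C_1}$ values outside a set of $\nu_a$-measure $8\alpha$. This fixes $C_1$, which depends only on $l$.

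For each of these values we form a successor, by restricting $\nu_a$ to the corresponding event and appending the value to $w_a^*$. We omit successors whose mass is at most eight times their budget. Then (I1)–(I3) continue to hold.

*Termination.* Define $\hat w$ by the same formula as $\hat x$. The formula is a convex combination, because the current budgets sum to at most $\varepsilon$. The vector $\hat w$ is integral, because $w^{a,i}\equiv w^0\pmod M$ and $M\alpha_a/l\in\mathbb Z$.

Fix a cell $a$ and a point $z=(h,y)\in Z_a$ with integral $y$ that satisfies (9) for all points computed in Step 3. The set $\tilde Y_a(\cdot,\cdot,z)$ is nonempty at the reference point and at each of these points. At $(x^{a,i},w_a^{a,i})$ it contains a translate of $[0,v^{a,i}]$. By convexity, $\tilde Y_a(\hat x,\hat w_a,z)$ contains a translate of $\Pi_a$.

This translate lies in $\{y':\Theta_ay'=\Theta_ay-w_a^*+\hat w_a\}$. The right-hand side is integral and $\Theta_a$ is part of a unimodular matrix, so this space is an integer translate of $L_a$. If $L_a=\{0\}$, it is an integer point. Otherwise the translate of $\Pi_a$ contains an integer point by Proposition 3.1(iv). In both cases $h\in A(\hat x)$.

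*Losses.* Proposition 3.6 leaves out at most $\varepsilon$ of $A(x^*)$. A cell that is omitted or split loses mass at most $8\alpha_a$. A final cell loses at most $(4+2+4)\alpha_a$. All budgets, including those of omitted cells, sum to at most $2\varepsilon$. By (I1),

$$\mu\big(A(x^*)\cap A(\hat x)\big)\ge\mu(A(x^*))-21\varepsilon.\qquad\square$$

Proposition 4.4 treats one decision at a time. A packing argument extends it to all decisions at once.

**Proof of Theorem 2.1:** Let $K$ now be an arbitrary convex set, and let $0<\eta\le\frac12$. Call $x$ *saturated* if

$$\Delta(x,x')\le\eta^2\quad\text{implies}\quad\mu(A(x'))\le\mu(A(x))+\eta .$$

From any $x$, at most $1/\eta$ moves to such a violating $x'$ lead to a saturated $\tilde x$ with $\Delta(x,\tilde x)\le\eta$. If $x$ is saturated and $\Delta(x,x')\le\eta^2$, then the symmetric difference of $A(x)$ and $A(x')$ has measure at most $2\eta^2+\eta\le2\eta$.

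Let $x_1,\dots,x_t$ be saturated, with pairwise symmetric differences of measure greater than $4\eta$. By inner regularity, there is a compact convex subset of $K$ for which each $A(x_i)$ shrinks by at most $\eta^2/2$ in measure. Run Algorithm 4.1 on this subset, with accuracy the largest power of two not exceeding $\eta^2/50$. By Proposition 4.4, in expectation at least $t/2$ of the $x_i$ have an output $\hat x$ with $\Delta(x_i,\hat x)\le\eta^2$. No output serves two of them. Hence $t\le2N'$.

Take such a family of maximal size. Every $x$ then has $\Delta(x,x_i)\le5\eta$ for some $i$. Apply this to the instance from Lemma 2.3, with $\eta=\varepsilon/10$. Members outside $\chi(X)$ have empty $A(\cdot)$ and may be replaced by any point of $\chi(X)$. Under (A3), either $n$ or $d$ is bounded in terms of $k$ and $r$. The stated bounds follow from (8) and Lemma 4.2. $\square$

**Proof of Theorem 2.2:** The set $K$ from Lemma 2.3 is the projection of an explicit rational polyhedron. We have to bound the variables, round the scenarios, and estimate the running time.

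*Bounds.* Every feasible second-stage point for a right-hand side $t$ is a convex combination of basic solutions plus a nonnegative combination of at most $\bar m+m'$ integral rays of polynomial encoding length [26]. These rays have nonnegative costs. Subtracting integer multiples of them shows that some optimal solution has norm at most $2^{\langle I\rangle^{O(1)}}(1+\|t\|)$. Since $X_0$ is bounded and $\mathbb P(\|\xi\|>\beta/\eta)\le\eta$, we can impose a bound $b$, of encoding length polynomial in $\langle I\rangle$ and $\log(1/\eta)$, that reduces each $A(x)$ by at most $\eta$ in measure. We work with this truncated set.

*Rounding.* Let $\tilde h$ be the random vector of (3), rounded with error at most $\kappa\le1$, and let $\tilde\mu$ be its distribution. By Proposition 3.1(iii), for any convex set and any $R>0$, the probability that exactly one of $h,\tilde h$ lies in the set is at most

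$$(\beta+2)/R+12\beta d\kappa(R+2)^{d-1}.$$

Choose $R$ and then $\kappa$ so that this is at most $\delta/(2b+1)^l$, where $\delta:=1/(2J)$. This needs a number of digits polynomial in $\langle I\rangle$, $l$, and $\log J$. There are at most $(2b+1)^l$ possible integer vectors $y$. So rounding changes membership of $(h,y)$ in a given convex set, or membership of $h$ in a given $A(x)$, with probability at most $\delta$.

Now round the $h$-component in the measures from Proposition 3.6 and restrict them to $D$. This loses mass at most $\delta$ in total, and it increases the additive term in (5) by at most $2\delta\le\alpha_i^\gamma$. Since $2\alpha_i^\gamma\le\alpha_i^{\gamma-1}$, the smoothness required in (I2) is preserved. The rest of the proof of Proposition 4.4 uses only (I1)–(I3), so it applies to $\tilde\mu$. Returning to $\mu$ costs another $2\delta$. Thus Proposition 4.4 holds for rounded scenarios with $24$ in place of $21$.

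*All decisions.* Take the family $x_1,\dots,x_t$, $t\le2N'$, from the preceding proof, formed for the truncated set. Run the algorithm $\lceil\log_2(20N')\rceil$ times independently, with the accuracy used there. With probability at least $9/10$, each $x_i$ has an output with $\Delta(x_i,\hat x)\le\eta^2$. Including the truncation, every $x$ then has an output with $\Delta(x,\hat x)\le7\eta$. We take $\eta=\varepsilon/14$. Preimages under $\chi$ are found by linear programming. Outputs without a preimage in $X$ are replaced by one point of $X$, found by Lenstra's algorithm.

*Running time.* The numbers of runs, branches, and rounds depend only on $k,r,\varepsilon$. Each optimization over (6) consists of polynomially many mixed-integer linear programs with at most $lJ$ integer variables. The flatness test is an integer program in dimension at most $l$. Lenstra's algorithm [18] solves these problems in time polynomial in their encoding length, times a function of the number of integer variables. Evaluating $g_a$ takes at most $l$ linear programs.

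It remains to control encoding lengths. The vector $w$ is explicitly bounded. Given $w$, Cramer's rule bounds the length of each coordinate of an optimum by a constant times the length of the system. The forms $\ell_i$, a flat direction $\theta$, and the new unimodular matrix arise from computations in dimension $l$. They can be chosen with length at most $C$ times that of the data defining them. Earlier rounds enter (6) only through the matrices $\Theta_a$ and the integers $g_a(h_i)$, and the latter are bounded by $b\|\theta\|_1+1$. So each round multiplies the length of the system by a factor depending only on $k,r,\varepsilon$. This gives the stated time bound. $\square$

**Consequences for the Efficient Frontier** A dominating set is built without reference to a weight $\rho$. It therefore also approximates efficient points that no weighted sum can produce, such as the one in [27, Example 4.5].

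**Corollary 4.5** *Assume (A1)–(A3) and the input model of Section 2.*

*(i) A point $x\in X$ with $Q_{\mathbb P}(x)\le\inf_XQ_{\mathbb P}+\varepsilon$ can be found, with probability at least $2/3$, in time $F(k,r,\varepsilon)\langle I\rangle^{O(1)}$.*

*(ii) Suppose also that $f(x,h)\in[\varphi_-,\varphi_+]$ almost surely for each $x\in X$. With the same guarantees one can compute a finite set that, for every $x\in X$, contains some $x'\in X$ with*

$$Q_{\mathbb E}(x')\le Q_{\mathbb E}(x)+\varepsilon(\varphi_+-\varphi_-),\qquad Q_{\mathbb P}(x')\le Q_{\mathbb P}(x)+\varepsilon,$$

*together with both objective values of all members, to the same accuracies. In particular, this solves (1) for all $\rho\geq 0$ at once, up to $3\varepsilon(\varphi_+-\varphi_-+\rho)$.*

*(iii) The point $x'$ in (ii) also satisfies $\mathcal R(f(x',\cdot))\le\mathcal R(f(x,\cdot))+L\varepsilon(\varphi_+-\varphi_-)$ for every monotone functional $\mathcal R$ with Lipschitz constant $L$ on $L^1(\mu)$.*

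**Proof:** The inequalities in (ii) and (iii) follow from (2) and from $f(x',\cdot)\le f(x,\cdot)+(f(x',\cdot)-f(x,\cdot))^+$. The value $Q_{\mathbb P}(x')$ is an affine function of the measure of $A(\chi(x'))\cap\{\xi_0>1\}$. In case (ii), the same holds for $Q_{\mathbb E}(x')$ with $\{\xi_0<1\}$. By Hoeffding's inequality and the rounding estimate above, these measures can be estimated for all $t$ members from $O(\varepsilon^{-2}\log(2t))$ new scenarios. Each membership test has at most $k+1$ integer variables. For (i), work with accuracy $\varepsilon/3$ and select the best estimate. $\square$

Part (iii) covers the conditional value-at-risk. An interval as in (ii) exists whenever $\mu$ has bounded support.

**Remark 4.6** Since (2) is a scenario-wise comparison, it survives a change of measure. If $\mu'$ has density at most $L$ with respect to $\mu$, an $\varepsilon$-dominating set for $\mu$ is $L\varepsilon$-dominating for $\mu'$. Moreover, any distribution $\mu'$ with a density on $\mathbb R^s$ is absolutely continuous with respect to the standard normal distribution. Under (A1), Theorem 2.1 therefore yields $\varepsilon$-dominating sets for $\mu'$ whose size depends only on $k$, $\varepsilon$, and $\mu'$.

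**Limits of Approximability** Finally, we show that none of (A1)–(A3) can be omitted from the approximation scheme, unless NP has randomized polynomial-time algorithms. Part (iii) below adapts the Chinese remainder encoding of [9, Appendix B] to fixed recourse.

**Proposition 4.7** *There is $\varepsilon_0>0$ such that approximating $\min_XQ_{\mathbb P}$ within $\varepsilon_0$ is NP-hard in each of the following cases:*

*(i) $h$ is deterministic, and the number of integer variables is unrestricted;*

*(ii) the only integer variable is one binary recourse variable, and $h$ is an affine image of the uniform distribution on a cube;*

*(iii) there are two integer variables, $\operatorname{rank}T=1$, and $\mu$ is uniform on a finite set with $\dim\mu=2$.*

**Proof:** Any mixed-integer linear system can be turned into a second stage satisfying the standing assumptions of Section 2, by adding artificial variables of both signs with unit costs. If all other costs and $\varphi_o$ are zero, $1-Q_{\mathbb P}(x)$ is the probability that the system is feasible. This gives (i).

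For the other cases, consider 3-CNF formulas with $n$ variables, in which each clause has three distinct variables and each variable occurs in five clauses. By [13], there is $\gamma_0>0$ for which it is NP-hard to distinguish satisfiable formulas from those where every assignment violates at least a fraction $\gamma_0$ of the clauses.

(ii) Introduce $x_i\in[0,1]$ for each of the $2n$ literals. Let $X$ require that complementary literals sum to one and that the literals of each clause sum to at least one. Let $\xi$ be uniform on $[0,1]^{2n}$, and consider the system

$$\xi_i+x_i/n\le1+y,\qquad\xi_i+(1-x_i)/n\le2-y\quad(i=1,\dots,2n),\qquad y\in\{0,1\}.$$

Let $a(x)$ be the average of $\max\{x_i,1-x_i\}$. Since $\sum_ix_i=n$, inclusion-exclusion gives

$$1-Q_{\mathbb P}(x)=2e^{-1}-e^{-2a(x)}+O(1/n)$$

uniformly on $X$. A satisfying assignment has $a(x)=1$.

For general $x\in X$, call a variable undecided if its value lies in $[\frac13,\frac23]$. Rounding satisfies every clause without an undecided variable. For a formula of the second kind, at least a fraction $\gamma_0/3$ of the variables is therefore undecided, and $a(x)\le1-\gamma_0/9$. This gives a constant gap for large $n$.

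(iii) Let $p_1,\dots,p_n$ be the first $n$ primes, $B$ their product, and $X:=\{0,\dots,B\}$. Read variable $i$ as true if $x\equiv1\pmod{p_i}$. For each clause and each of its seven satisfying assignments, prescribe the residues $1$ for true and $0$ for false. This amounts to one congruence $x\equiv r_j\pmod{P_j}$ with $0\le r_j<P_j$.

Let the random vector be uniform on the points $(j,j^2)$, and consider the system

$$\sum_j t_j(1,j,j^2)=(1,h_1,h_2),\qquad t_j\ge0,\qquad0\le y_j\le Bt_j,$$
$$\sum_jy_j=y\in\mathbb Z_+,\qquad\sum_j(r_jt_j+P_jy_j)=x,$$

with continuous $t_j,y_j$. In scenario $j$, strict convexity of the parabola forces $t_j=1$. The system is then feasible exactly if the $j$th congruence holds. At most one of the seven congruences of a clause can hold. Hence the largest probability of feasibility is $1/7$ for a satisfiable formula, and at most $(1-\gamma_0)/7$ for a formula of the second kind. $\square$
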